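\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Rad}{\mathcal R_n}

\title{An Elementary Consistency Proof\\for the Deep Generalized Method of Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DeepGMM estimates a causal response function from instrumental variables by solving a game between a model and a critic. Bennett, Kallus, and Schnabel argue that approximate equilibria are consistent by showing that the whole payoff converges uniformly to a population payoff. We give a much shorter proof in which no limiting game appears. Its main step is to round the residuals randomly to signs, which the instrument condition turns into Rademacher variables. On a compact parameter space, a finite cover and the ordinary law of large numbers then finish the proof, and several of the original hypotheses go unused. The original argument uses compactness without stating it, and we show that the statement is false if nothing takes its place. We therefore also prove the theorem on arbitrary parameter spaces, under a separation condition that we show to be necessary. This covers every instance in which the original conclusion is true.
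\end{abstract}

\section{Introduction}

When a treatment and an outcome share unobserved causes, regressing one on the other does not recover the effect of the treatment. An instrumental variable (IV) helps because the true residual is uncorrelated with every function of the instrument. DeepGMM \cite{bks} turns this fact into a game. One player proposes a response function. The other, the critic, looks for a function of the instrument that correlates with the resulting residual, and pays a quadratic penalty derived from optimally weighted GMM \cite{hansen}. The main theorem of \cite{bks} asserts that approximate equilibria of this game converge to the true parameter.

The known proof treats DeepGMM as an M-estimator. It constructs a population objective, proves uniform convergence to it, and studies its minimizer. Much of the effort goes into products of two unknown functions and into the penalty, whose weights depend on the data.

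In this paper we show that this effort can be avoided. Consistency follows from two observations: no critic earns much against the true parameter, and finitely many fixed critics earn a definite amount against all distant parameters. For the first we discard the penalty and apply Jensen's inequality. For the second we scale the critics down until the penalty is irrelevant.

The statement itself needs one correction, which a toy example makes visible. Suppose the true response is zero and the model is $g(x;\theta)=x\theta/(1+\theta^2)$ with $\theta\in\mathbb R$. Only $\theta=0$ is correct, but very large values of $\theta$ fit almost as well. In Appendix~\ref{apx:example} we complete this to an example that meets every hypothesis of \cite{bks} and has exact equilibria with $|\hat\theta_n|\to\infty$. The original proof overlooks this case when it takes the limit of a minimizing sequence, a step that needs compactness. We prove the theorem for compact parameter spaces, and for all others under the weakest possible additional condition.

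\section{Setup and Notation}

We use the model of \cite{bks}. The observations $W_i=(X_i,Y_i,Z_i)$, $i\le n$, are independent copies of $W=(X,Y,Z)$, where
\begin{equation}\label{eq:model}
Y=g(X;\theta_0)+\epsilon,\qquad \E[\epsilon\mid Z]=0 .
\end{equation}
The parameter $\theta_0$ lies in a metric space $(\Theta,d)$. The response class is $\G=\{g(\cdot;\theta):\theta\in\Theta\}$ and the critic class is $\F=\{f(\cdot;\tau):\tau\in\mathcal T\}$. We refer to a critic by the function $f$ rather than by $\tau$. With $\E_n$ denoting the sample average, put
\[
\psi(f;\theta)=\E[f(Z)(Y-g(X;\theta))],\qquad \psi_n(f;\theta)=\E_n[f(Z)(Y-g(X;\theta))].
\]
For a preliminary estimate $\tilde\theta\in\Theta$, the DeepGMM payoff is
\[
U_{\tilde\theta}(\theta,f)=\psi_n(f;\theta)-\tfrac14\E_n[f(Z)^2(Y-g(X;\tilde\theta))^2].
\]
Given a sequence $\tilde\theta_n$, we call $(\hat\theta_n,\hat f_n)$ an \emph{approximate equilibrium} if
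\begin{equation}\label{eq:equil}
\sup_{f\in\F}U_{\tilde\theta_n}(\hat\theta_n,f)-o_p(1)\le U_{\tilde\theta_n}(\hat\theta_n,\hat f_n)\le\inf_{\theta\in\Theta}U_{\tilde\theta_n}(\theta,\hat f_n)+o_p(1).
\end{equation}
For a class $\Hc$ of functions of a random variable $V$, the Rademacher complexity is
\[
\Rad(\Hc)=\E\sup_{h\in\Hc}\frac1n\sum_{i=1}^n\xi_ih(V_i),
\]
where the $V_i$ are independent copies of $V$ and the $\xi_i$ are independent uniform signs, independent of the $V_i$. We write $A_\delta=\{\theta\in\Theta:d(\theta,\theta_0)\ge\delta\}$. As in \cite{bks}, suprema and infima over parameters are taken to be measurable. This is automatic for continuous parametrizations by separable spaces.

\subsection{Existing methods for proving consistency}

{\bf Uniform convergence of the payoff.}
The closest work, and the simplest proof of the theorem that we know of, is the original one \cite[Theorem 2]{bks}. It proves a uniform law over triples $(\theta,\tilde\theta,f)$ using symmetrization, a reduction of products to second and fourth powers, the Lipschitz contraction inequality \cite[Theorem 4.12]{lt}, and McDiarmid's inequality. It then passes to the limit in $\tilde\theta_n$ and analyzes the limiting objective. The uniform law could instead be quoted from a Glivenko--Cantelli preservation theorem \cite{vw}, which moves that work into the citation. Limiting objectives also underlie the consistency results of Meitz \cite{meitz} for generative adversarial networks with compact parameter sets, and of Bennett and Kallus \cite{vmm} for a kernel version of the game.

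{\bf Complexity of product classes.}
Finite-sample bounds are known for related games. Lewis and Syrgkanis \cite[Theorem 3]{ls} assume a bound on the Rademacher complexity of the products of residuals and critics. Dikkala et al.\ \cite[Theorem 1]{dlms} obtain fast rates for a differently penalized game. They use localized complexities of such products and require the critics to approximate certain conditional expectations. Our proof never forms a product in which both factors vary.

{\bf Classical arguments that we use.}
The finite cover in our proof is Wald's \cite{wald}; see also \cite[Theorem 5.14]{vdv}, and \cite{ks} for its use with a saddle-point estimator. Comparing with the payoff at $\theta_0$ and testing against a shrunken critic are steps in \cite{bks}, and earlier, for finitely many moments, in Newey and Smith \cite{ns}. Lemma~\ref{lem:round} is a conditional form of the classical fact that two-point laws are extremal among bounded laws with a given mean \cite{hoeffding}. Lemma~\ref{lem:one} uses the usual symmetrization by a second sample \cite{lt}. Our contribution is to combine these so that the limiting game is not needed, and to determine exactly when the theorem holds. All of these steps are proved below.

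\section{Methodology}

We first bound what the critic can earn at an equilibrium, and then deduce consistency. The proofs are in Appendix~\ref{apx:proofs}.

\subsection{Reformulating the residuals as signs}

Suppose $b>0$ is such that, almost surely,
\begin{equation}\label{eq:b}
|Y-g(X;\theta)|\le b\quad\text{and}\quad|f(Z)|\le b\qquad\text{for all }\theta\in\Theta,\ f\in\F .
\end{equation}
Then, whatever the value of $\tilde\theta$,
\begin{equation}\label{eq:sandwich}
\psi_n(f;\theta)-b^2\,\E_n[f(Z)^2]\ \le\ U_{\tilde\theta}(\theta,f)\ \le\ \psi_n(f;\theta).
\end{equation}
This is all that we use about the penalty. At $\theta_0$ the upper bound equals $\frac1n\sum_i\epsilon_if(Z_i)$. This is a Rademacher average with residuals in the place of signs, and the next lemma lets us exchange the two.

\begin{lemma}\label{lem:round}
Let $(a_i,V_i)$, $i\le n$, be i.i.d.\ with $|a_i|\le b$ and $\E[a_i\mid V_i]=0$. For any uniformly bounded class $\Hc$,
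\[
\E\sup_{h\in\Hc}\frac1n\sum_{i=1}^na_ih(V_i)\le b\,\Rad(\Hc).
\]
\end{lemma}

\begin{corollary}\label{cor:value}
Suppose \eqref{eq:b} holds, $0\in\F$, and $\Rad(\F)\to0$. Then every approximate equilibrium satisfies $\sup_{f\in\F}U_{\tilde\theta_n}(\hat\theta_n,f)\le o_p(1)$.
\end{corollary}

\subsection{Consistency}

The first five assumptions are those of \cite{bks}, with the same numbering. The sixth is needed only when $\Theta$ is not compact. We comment on them after the theorem.

\begin{assumption}[Identification]\label{a:id}
Each $\theta\ne\theta_0$ has $\psi(f;\theta)\ne0$ for some $f\in\F$.
\end{assumption}

\begin{assumption}[Bounded complexity]\label{a:rad}
$\Rad(\F)\to0$ and $\Rad(\G)\to0$.
\end{assumption}

\begin{assumption}[Absolutely star shaped]\label{a:star}
$\lambda\F\subseteq\F$ whenever $|\lambda|\le1$.
\end{assumption}

\begin{assumption}[Continuity]\label{a:cont}
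The maps $\theta\mapsto g(x;\theta)$ and $\tau\mapsto f(z;\tau)$ are continuous for all $x$ and $z$.
\end{assumption}

\begin{assumption}[Boundedness]\label{a:bdd}
Some constant almost surely bounds $|Y|$, $\sup_\theta|g(X;\theta)|$, and $\sup_f|f(Z)|$. In particular, \eqref{eq:b} holds for some $b$.
\end{assumption}

\begin{assumption}[Separation]\label{a:sep}
For each $\delta>0$ there are $\gamma>0$ and finitely many critics $f_1,\dots,f_m\in\F$ such that $\max_j\psi(f_j;\theta)\ge\gamma$ for all $\theta\in A_\delta$.
\end{assumption}

\begin{theorem}\label{thm:main}
In addition to Assumptions~\ref{a:id}--\ref{a:bdd}, suppose that
\begin{center}
{\rm(a)} $\Theta$ is compact,\qquad or\qquad {\rm(b)} Assumption~\ref{a:sep} holds.
\end{center}
Then, for every data-dependent sequence $\tilde\theta_n$ in $\Theta$, every approximate equilibrium has $\hat\theta_n\to\theta_0$ in probability.
\end{theorem}

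Unlike \cite{bks}, we do not ask $\tilde\theta_n$ to converge. It may therefore be the current iterate of a training algorithm that never settles. The proof of (a) does not use $\Rad(\G)\to0$, the proof of (b) does not use continuity, and neither needs $\mathcal T$ to be compact. Table~\ref{tab:compare} compares the ingredients.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Ingredient & Proof in \cite{bks} & Case (a) & Case (b)\\
\midrule
Limiting objective and its continuity & yes & no & no\\
Joint uniform law in $(\theta,\tilde\theta,f)$ & yes & no & no\\
Lipschitz contraction inequality & yes & no & no\\
McDiarmid's inequality & yes & no & no\\
Convergence of $\tilde\theta_n$ & yes & no & no\\
Symmetrization & yes & no & yes\\
Complexity of $\G$ & yes & no & yes\\
Compactness of $\Theta$ & tacitly & yes & no\\
\bottomrule
\end{tabular}
\caption{What each proof uses.}\label{tab:compare}
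\end{table}

Case (a) needs nothing beyond Corollary~\ref{cor:value} and the law of large numbers. In case (b) the law of large numbers is replaced by the first bound below, a consequence of Lemma~\ref{lem:round} in which one player is held fixed.

\begin{lemma}\label{lem:one}
Suppose \eqref{eq:b} holds, and let $D_n(f)=\sup_\theta|\psi_n(f;\theta)-\psi(f;\theta)|$. Then
\begin{align*}
\E D_n(f)&\le4b\,\Rad(\G)+b^2/\sqrt n&&\text{for each } f\in\F,\\
\E\sup_{f\in\F}|\psi_n(f;\theta)-\psi(f;\theta)|&\le4b\,\Rad(\F)+b^2/\sqrt n&&\text{for each }\theta\in\Theta.
\end{align*}
\end{lemma}

Assumption~\ref{a:sep} gives up no generality, because the conclusion of the theorem implies it. It is also equivalent to the customary requirement that the solution of the moment conditions be well separated. The following lemma, proved in Appendix~\ref{apx:sharp}, records both facts. It plays no part in the proof of Theorem~\ref{thm:main}.

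\begin{lemma}\label{lem:sharp}
Under Assumptions~\ref{a:id}--\ref{a:bdd}, and for any given sequence $\tilde\theta_n$, the following are equivalent:
\begin{enumerate}
\item[\rm(i)] Assumption~\ref{a:sep} holds;
\item[\rm(ii)] every approximate equilibrium has $\hat\theta_n\to\theta_0$ in probability;
\item[\rm(iii)] $\inf_{\theta\in A_\delta}\sup_{f\in\F}\psi(f;\theta)>0$ for every $\delta>0$.
\end{enumerate}
\end{lemma}

In particular, case (b) contains case (a). We prove (a) separately because it is the setting of the original argument and its proof is especially short.

Finally, Assumption~\ref{a:id} fails for neural networks whose hidden units can be permuted. Let $\Theta_0$ be the set of $\theta$ with $\psi(f;\theta)=0$ for all $f\in\F$, and redefine $A_\delta$ as $\{\theta:d(\theta,\Theta_0)\ge\delta\}$. This set is closed and each of its points violates a moment condition. Our proof then applies unchanged without Assumption~\ref{a:id}, and gives $d(\hat\theta_n,\Theta_0)\to0$ in probability under (a) or (b). This is the set-identified conclusion of \cite[Lemma 2]{bks}.

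\section{Conclusions}

\textbf{Other related literature and future work.}
Our argument sees the penalty only through \eqref{eq:sandwich}. It therefore applies to any penalty between $0$ and a constant multiple of $\E_n[f(Z)^2]$. For the same reason it cannot detect the benefits of a well-chosen penalty, such as the fast rates of \cite{dlms} or the efficiency results of \cite{vmm}. It would be interesting to know whether rounding the residuals also shortens those analyses.

\textbf{Conclusions.}
We proved that DeepGMM is consistent by comparing the critic's earnings at the truth with the earnings of finitely many fixed critics elsewhere. The proof quotes no result from empirical process theory, allows arbitrary preliminary estimates, and applies in every instance of the original hypotheses in which the conclusion holds.

\appendix

\section{Omitted Proofs}\label{apx:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
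Given all the pairs $(a_i,V_i)$, draw independent signs $\xi_i$, with $\xi_i=1$ having probability $(1+a_i/b)/2$. Then $b\xi_i$ has conditional mean $a_i$, so Jensen's inequality gives
\[
\E\sup_h\frac1n\sum_ia_ih(V_i)\le b\,\E\sup_h\frac1n\sum_i\xi_ih(V_i).
\]
The pairs $(\xi_i,V_i)$ are i.i.d., and $\Prob(\xi_i=1\mid V_i)=\frac12$ because $\E[a_i\mid V_i]=0$. The signs are thus uniform and independent of the $V_i$, and the right side is $b\,\Rad(\Hc)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:value}]
Let $S_n=\sup_f\frac1n\sum_i\epsilon_if(Z_i)$, which is nonnegative since $0\in\F$. By \eqref{eq:model} and Lemma~\ref{lem:round}, $\E S_n\le b\,\Rad(\F)\to0$, so $S_n=o_p(1)$. By \eqref{eq:equil} and \eqref{eq:sandwich},
\[
\sup_fU_{\tilde\theta_n}(\hat\theta_n,f)\le U_{\tilde\theta_n}(\theta_0,\hat f_n)+o_p(1)\le S_n+o_p(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
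Fix $\delta>0$ with $A_\delta$ nonempty, and let $\theta\in A_\delta$. Some $f\in\F$ has $\psi(f;\theta)\ne0$. By Assumption~\ref{a:star} we may replace $f$ by a small multiple of the appropriate sign, so that $\psi(f;\theta)>b^2\E[f(Z)^2]$. By continuity of $g$ and bounded convergence, the variable
\[
L=\inf_{\theta'\in N}f(Z)(Y-g(X;\theta'))-b^2f(Z)^2
\]
then has positive mean for a small enough open ball $N$ around $\theta$.

Finitely many of these balls cover the compact set $A_\delta$. Let $L_1,\dots,L_m$ be the corresponding variables. On the event $\hat\theta_n\in A_\delta$, \eqref{eq:sandwich} gives
\[
\sup_fU_{\tilde\theta_n}(\hat\theta_n,f)\ge\min_j\E_n[L_j].
\]
The right side tends to $\min_j\E[L_j]>0$ by the law of large numbers. The left side is at most $o_p(1)$ by Corollary~\ref{cor:value}, which applies because Assumption~\ref{a:star} gives $0\in\F$. Hence $\Prob(\hat\theta_n\in A_\delta)\to0$.
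\end{proof}

This completes the compact case. The next two proofs treat general $\Theta$.

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Let $w$ and all members of a class $\Hc$ be functions of $W$ bounded by $b$, and put $\nu(h)=\E_n[wh]-\E[wh]$. Take an independent second sample $W_i'$ and independent uniform signs $\xi_i$. Jensen's inequality and the exchangeability of $W_i$ and $W_i'$ give
\begin{align*}
\E\sup_h\nu(h)&\le\E\sup_h\frac1n\sum_i\xi_i\big((wh)(W_i)-(wh)(W_i')\big)\\
&\le2\,\E\sup_h\frac1n\sum_i\xi_iw(W_i)h(W_i)\le2b\,\Rad(\Hc),
\end{align*}
where the last step is Lemma~\ref{lem:round} with $a_i=\xi_iw(W_i)$ and $V_i=W_i$. The same holds for $-\nu$. For a fixed $h_0\in\Hc$ we have $\sup|\nu|\le\sup\nu+\sup(-\nu)+|\nu(h_0)|$, and $\E[\nu(h_0)^2]\le b^4/n$. Therefore $\E\sup|\nu|\le4b\,\Rad(\Hc)+b^2/\sqrt n$.

For the first bound take $w=f(Z)$ and $\Hc=\{Y-g(X;\theta):\theta\in\Theta\}$. This class has $\Rad(\Hc)=\Rad(\G)$, since $\E[\xi_iY_i]=0$ and the signs are symmetric. For the second take $w=Y-g(X;\theta)$ and $\Hc=\F$.
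\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix $\delta>0$, take $\gamma$ and $f_1,\dots,f_m$ from Assumption~\ref{a:sep}, and choose $\lambda\in(0,1]$ with $\lambda b^4<\gamma$. On the event $\hat\theta_n\in A_\delta$, applying \eqref{eq:sandwich} to the critics $\lambda f_j\in\F$ gives
\[
\sup_fU_{\tilde\theta_n}(\hat\theta_n,f)\ge\lambda\big(\gamma-\lambda b^4-\max_jD_n(f_j)\big).
\]
By Lemma~\ref{lem:one} the right side tends in probability to $\lambda(\gamma-\lambda b^4)>0$. By Corollary~\ref{cor:value} the left side is at most $o_p(1)$. Hence $\Prob(\hat\theta_n\in A_\delta)\to0$.
\end{proof}

\section{Necessity of Separation}

\subsection{A counterexample on a non-compact parameter space}\label{apx:example}

Let $X=Z$ be a uniform sign, and let $Y=\epsilon$ be independent of $Z$ and uniform on $[-\frac12,\frac12]$. Take
\[
g(x;\theta)=\frac{\theta x}{1+\theta^2},\quad\theta\in\mathbb R,\qquad\qquad f(z;\tau)=\tau z,\quad\tau\in[-1,1].
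\]
Then \eqref{eq:model} holds with $\theta_0=0$. Since $\psi(f(\cdot;\tau);\theta)=-\tau\theta/(1+\theta^2)$, Assumption~\ref{a:id} holds. Both Rademacher complexities are at most $n^{-1/2}$, and Assumptions~\ref{a:star}--\ref{a:bdd} are immediate. Let $\tilde\theta_n=0$, which is a convergent sequence.

The average $\mu_n=\E_n[ZY]$ almost surely satisfies $0<|\mu_n|\le\frac12$ and $\mu_n\to0$. Put
\[
\hat\theta_n=\frac{1+\sqrt{1-4\mu_n^2}}{2\mu_n}.
\]
Then $\hat\theta_n/(1+\hat\theta_n^2)=\mu_n$, so $\psi_n(f;\hat\theta_n)=0$ for every critic $f$. It follows that
\[
U_{\tilde\theta_n}(\hat\theta_n,f)\le0=U_{\tilde\theta_n}(\hat\theta_n,0)=U_{\tilde\theta_n}(\theta,0)\qquad\text{for all }f\text{ and }\theta .
\]
Thus $(\hat\theta_n,0)$ is an exact equilibrium, while $|\hat\theta_n|\ge1/(2|\mu_n|)\to\infty$ almost surely.

\subsection{The exact condition}\label{apx:sharp}

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
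Theorem~\ref{thm:main}(b) shows that (i) implies (ii).

Suppose (iii) fails. Then for some $\delta>0$ there are nonrandom $\theta_n\in A_\delta$ with $\sup_f\psi(f;\theta_n)\to0$. By \eqref{eq:sandwich} and the second bound of Lemma~\ref{lem:one},
\[
0\le\sup_fU_{\tilde\theta_n}(\theta_n,f)\le\sup_f\psi_n(f;\theta_n)=o_p(1).
\]
Since $U_{\tilde\theta_n}(\theta,0)=0$ for all $\theta$, the pair $(\theta_n,0)$ is an approximate equilibrium that stays in $A_\delta$. So (ii) implies (iii).

That (iii) implies (i) is a packing argument, in the spirit of the known total boundedness of Glivenko--Cantelli classes \cite{talagrand}. Fix $\delta>0$ with $A_\delta$ nonempty, and choose $\gamma>0$ with $\sup_f\psi(f;\theta)>4\gamma$ on $A_\delta$. Suppose that no finite family of critics satisfies Assumption~\ref{a:sep} with this $\gamma$. We can then successively choose $\theta_k\in A_\delta$ and $f_k\in\F$, for $k=1,2,\dots$, so that
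\[
\psi(f_j;\theta_k)<\gamma\quad\text{for all }j<k,\qquad\psi(f_k;\theta_k)>4\gamma .
\]
By Lemma~\ref{lem:one} we may fix $n$ with $\E D_n(f_k)\le\gamma/2$ for all $k$. Fatou's lemma gives $\E\liminf_kD_n(f_k)\le\gamma/2$. Hence there is a sample, satisfying the bounds \eqref{eq:b}, on which $D_n(f_k)<\gamma$ for infinitely many $k$. For any two such indices $j<k$,
\[
b\max_{i\le n}|f_k(Z_i)-f_j(Z_i)|\ge\psi_n(f_k;\theta_k)-\psi_n(f_j;\theta_k)>3\gamma-2\gamma=\gamma .
\]
The compact cube $[-b,b]^n$ would then contain infinitely many points at mutual distance more than $\gamma/b$, which is impossible.
\end{proof}

\end{document}
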